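# Complexity of single-variable fragments of modal logics and the growth of Kripke frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rybakov and Shkatov proved that every modal logic between **K** and **KTB** has a PSPACE-hard single-variable fragment. We show that **KTB** can be replaced by the logic of any class of frames, symmetric or not, that has bounded branching and, for some $\epsilon>0$ and all large $r$, a ball of radius $r$ with at least $2^{r^\epsilon}$ worlds. Suppose that quantified Boolean formulas of length at most $k$ require nondeterministic circuits of size $2^{k^{\Omega(1)}}$ for all large $k$. Then, for a logic $L$ of bounded branching, this growth condition is also necessary for all logics between **K** and $L$ to be PSPACE-hard. Unconditionally, a logic of bounded branching is tabular or has a coNP-hard single-variable fragment. We also give two extensions of the theorem of Rybakov and Shkatov for symmetric frames of unbounded branching.

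**Keywords:** propositional modal logic, single-variable fragments, bounded branching, growth of graphs, computational complexity

## 1 Introduction

Many propositional modal logics are PSPACE-hard [11] and stay so with a single variable. Halpern [7] showed this for **K**, **T** and **S4**. Chagrov and Rybakov [5] showed it for the intervals [**K**, **GL**], [**K**, **Grz**] and [**K**, **K4**], and Rybakov and Shkatov [13] for [**K**, **KTB**], where **KTB** is the logic of reflexive symmetric frames. Later work covers [**K**, **wGrz**] [1] and [**K**, **K4.2**] [12]. Rybakov and Shkatov also asked which logics have hard finite-variable fragments and which do not.

None of these intervals contains a logic that bounds the number of successors of a world. The proofs build a tree and attach extra worlds to it to simulate variables, so they need a class of frames that admits these constructions. With arbitrarily many variables, PSPACE-hardness is known for frames with at most two successors per world [8] and for other classes containing suitable trees [9], [14, §4.4]. For universal Horn classes, Hemaspaandra and Schnoor [9] proved a dichotomy between NP and PSPACE-hardness.

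In this paper, we show that under bounded branching it is enough to count worlds. Say that a class $\mathfrak C$ of frames has *fast growth* if, for some $\epsilon>0$ and all large $r$, some world of a frame in $\mathfrak C$ reaches at least $2^{r^\epsilon}$ worlds within $r$ steps. Our main result, Theorem 3.5, is that if $\mathfrak C$ has bounded branching and fast growth, then every logic between **K** and the logic of $\mathfrak C$ has a PSPACE-hard single-variable fragment. No symmetry, closure property or effective description of $\mathfrak C$ is assumed. The reflexive symmetric binary tree alone gives an interval properly containing [**K**, **KTB**]. The Cayley graph of any finitely generated group of exponential growth is another example.

For symmetric frames, we can let the branching vary, provided the balls are large relative to it. We also treat reflexive symmetric frames of diameter two.

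We then address the question of [13] for logics $L$ of bounded branching. Such a logic is tabular or has a coNP-hard single-variable fragment. Under a circuit lower bound hypothesis that strengthens $\mathrm{NP}\ne\mathrm{PSPACE}$, the theorem of [13] holds with $L$ in place of **KTB** exactly when the frames for $L$ have fast growth.

Section 2 fixes notation and gives two tools. Section 3 contains the PSPACE lower bounds, Section 4 the classification results, and Section 5 some open questions.

## 2 Preliminaries

Formulas are built from variables using the Boolean connectives and $\Diamond$. We write $\Box$ for $\neg\Diamond\neg$ and $\Diamond^k$ for $k$ consecutive diamonds, and put
$$\Diamond^{\le k}\psi=\bigvee_{i=0}^k\Diamond^i\psi,\qquad \Box^+\psi=\psi\wedge\Box\psi .$$
Frames $\langle W,R\rangle$, models and generated submodels are defined as usual. A *subframe* is the restriction of a frame to a non-empty set of worlds. Paths may repeat worlds.

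All logics are normal. The least logic containing $L$ and $\psi$ is $L\oplus\psi$, the logic of a class $\mathfrak C$ of frames is $\operatorname{Log}\mathfrak C$, and $[\mathbf K,L]$ is the set of logics contained in $L$. Hardness refers to polynomial-time many-one reductions.

A frame has *branching at most $d$* if each world has at most $d$ successors. Equivalently, it validates
$$\mathit{alt}_d=\bigwedge_{i=0}^d\Diamond p_i\to\bigvee_{0\le i<j\le d}\Diamond(p_i\wedge p_j).$$
A class of frames has *bounded branching* if one $d$ serves for all its members. A *logic of bounded branching* is a consistent logic containing some $\mathit{alt}_d$. Every such logic is Kripke-complete [3]. In proofs, we take $d\ge2$.

The *ball* $B(x,r)$ is the set of worlds reachable from $x$ in at most $r$ steps. Let $\gamma_{\mathfrak C}(r)$ be the supremum of $|B(x,r)|$ over all worlds of all frames in $\mathfrak C$. Thus $\mathfrak C$ has fast growth if, for some $\epsilon>0$, we have $\gamma_{\mathfrak C}(r)\ge2^{r^\epsilon}$ for all sufficiently large $r$. When $\mathfrak C$ is the class of all frames for $L$, we write $\gamma_L$ and speak of the growth of $L$.

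For binary strings, $u\sqsubseteq v$ means that $u$ is a prefix of $v$. The empty string is $\Lambda$. An *$(n,m)$-labelling* is a map $A$ from $\{0,1\}^n$ to subsets of $\{1,\dots,m\}$. It determines a transitive model $\mathfrak T_A$ for variables $b_1,\dots,b_m$:

- the worlds are the strings $u\in\{0,1\}^{\le n}$ and the pairs $(v,j)$ with $|v|=n$ and $j\in A(v)$;
- a string $u$ sees its proper extensions and the pairs $(v,j)$ with $u\sqsubseteq v$;
- a pair $(v,j)$ sees the pairs $(v,j')$ with $j'<j$;
- $b_j$ is true exactly at the pairs with second component $j$.

Deciding the truth of quantified Boolean formulas is PSPACE-complete [15]. By adding dummy variables, we may assume that they have the form
$$\theta=\forall a_1\exists a_2\dots\forall a_{2n-1}\exists a_{2n}\,\varphi(a_1,\dots,a_{2n}),\qquad n\ge1,$$
with $\varphi$ quantifier-free. The next lemma is a variant of Ladner's reduction [11]. That bounded modal depth suffices over transitive frames is due to Halpern [7].

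**Lemma 2.1.** *From $\theta$ one can compute in polynomial time a formula $f(\theta)$ of modal depth $3$ in the variables $b_1,\dots,b_{4n}$ such that*

1. *if $f(\theta)$ is satisfiable in a transitive model, then $\theta$ is true;*
2. *if $\theta$ is true, then $\mathfrak T_A,\Lambda\models f(\theta)$ for some $(n,4n)$-labelling $A$.*

**Proof.** Put $T_j=\Diamond b_{2j-1}$ and $F_j=\Diamond b_{2j}$, and let
$$D_i=\bigwedge_{j\le2i}(T_j\leftrightarrow\neg F_j)\wedge T_{2i+1}\wedge F_{2i+1}\quad(0\le i<n),\qquad D_n=\bigwedge_{j\le2n}(T_j\leftrightarrow\neg F_j).$$
Let $f(\theta)$ be the conjunction of

- $D_0$;
- $\Box^+\big(D_i\to\Diamond(D_{i+1}\wedge T_{2i+1})\wedge\Diamond(D_{i+1}\wedge F_{2i+1})\big)$, for $0\le i<n$;
- $\Box^+\big(D_n\to\varphi(T_1,\dots,T_{2n})\big)$.

(1) Let $f(\theta)$ hold at $x_0$ in a transitive model. Let $x$ be $x_0$ or a successor of $x_0$, and suppose $x\models D_i$. For $j\le 2i$, give $a_j$ the truth value of $T_j$ at $x$. We show, by downward induction on $i$, that this assignment satisfies $\theta$ with its first $2i$ quantifiers removed.

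For $i=n$, this is the last conjunct. For $i<n$, the world $x$ has two successors that satisfy $D_{i+1}$ and give $a_{2i+1}$ opposite values. Let $y$ be either of them, and let $j\le2i$. Exactly one of $T_j,F_j$ holds at $y$, and by transitivity it holds at $x$. Exactly one holds at $x$, so $x$ and $y$ give $a_j$ the same value. The inductive hypothesis for the two successors gives the claim for $x$. For $x=x_0$ and $i=0$, the claim says that $\theta$ is true.

(2) Skolem functions for $\theta$ give, for each $v\in\{0,1\}^n$, an assignment satisfying $\varphi$ in which $a_{2i-1}$ has value $v_i$ and the value of $a_{2i}$ depends only on $v_1,\dots,v_i$. Let $A(v)$ contain $2j-1$ if $a_j$ is true in this assignment, and $2j$ if it is false.

A string $u$ of length $i$ satisfies $D_i$ and no other $D_{i'}$. If $i<n$, then $u1$ and $u0$ are the required successors. If $i=n$, then $u\models\varphi(T_1,\dots,T_{2n})$.

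At a pair $(v,j)$, the formula $\Diamond b_k$ can hold only for $k\in A(v)$. So $D_i$ fails there for $i<n$. If $D_n$ holds there, then $T_1,\dots,T_{2n}$ have the same values as at $v$. Hence $f(\theta)$ holds at $\Lambda$. ∎

An *embedding* is a map $e:\{0,1\}^{\le n}\to\{0,1\}^{\le N}$ such that $e(u)c\sqsubseteq e(uc)$ for $|u|<n$ and $c\in\{0,1\}$, and $|e(u)|=N$ for $|u|=n$. For such a map, $u\sqsubseteq v$ if and only if $e(u)\sqsubseteq e(v)$. We need a known tree version of the Sauer–Shelah lemma (see Bhaskar [4]) and include its proof.

**Lemma 2.2.** *If $G\subseteq\{0,1\}^{2n}$ contains at least half of the strings of length $2n$, then some embedding $e:\{0,1\}^{\le n}\to\{0,1\}^{\le2n}$ maps $\{0,1\}^n$ into $G$.*

**Proof.** Put $\Phi(N,n)=\sum_{i<n}\binom Ni$. Since $\Phi(2n,n)<2^{2n-1}$, it suffices to find an embedding for every $G\subseteq\{0,1\}^N$ with $|G|>\Phi(N,n)$. We use induction on $N$. If $n=0$, map $\Lambda$ to any member of $G$. The case $N=0<n$ is vacuous.

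Otherwise, let $G_c=\{v:cv\in G\}$. If both $G_0$ and $G_1$ have more than $\Phi(N-1,n-1)$ elements, take the corresponding embeddings $e_0,e_1$ and put $e(\Lambda)=\Lambda$ and $e(cu)=c\,e_c(u)$. If not, then by Pascal's rule some $G_c$ has more than $\Phi(N-1,n)$ elements. Take an embedding for $G_c$ and prefix $c$ to its values. ∎

## 3 Complexity of single-variable fragments

We cannot add worlds or edges to the given frames, so we must define $\mathfrak T_A$ inside one of them by choosing where a single variable $p$ is true. We first show how to define a transitive relation in an arbitrary model. We then find a tree inside any sufficiently large ball, and finally choose the valuation.

Fix a formula $\delta$ in the variable $p$ and integers $r,q\ge2$. Given a model $\mathfrak M$, let $\rho(x)$ be the least length of a path from $x$ to a world satisfying $\delta$, or $\infty$ if there is no such path. As in [13], distance can be expressed by a formula: for $k\ge1$,
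$$\varepsilon_k=\Diamond^k\delta\wedge\neg\Diamond^{\le k-1}\delta$$
holds at $x$ exactly when $\rho(x)=k$.

Define a translation $\cdot^*$, commuting with the Boolean connectives, by
$$b_j^*=\bigvee_{jq<k\le(j+1)q}\varepsilon_k,\qquad(\Diamond\psi)^*=\bigvee_{2\le l<k\le r}\big(\varepsilon_k\wedge\Diamond^{k-l}(\varepsilon_l\wedge p\wedge\psi^*)\big).$$
Let $\mathfrak M^*$ be the following model on the worlds of $\mathfrak M$. The variable $b_j$ is true at $x$ when $jq<\rho(x)\le(j+1)q$. Accessibility, written $x\rhd y$, holds when

- $\mathfrak M,y\models p$;
- $2\le\rho(y)<\rho(x)\le r$;
- $\mathfrak M$ has a path of length $\rho(x)-\rho(y)$ from $x$ to $y$.

**Lemma 3.1.** *The model $\mathfrak M^*$ is transitive, and $\mathfrak M,x\models\psi^*$ if and only if $\mathfrak M^*,x\models\psi$. If $\psi$ has modal depth at most $3$ and its variables are among $b_1,\dots,b_m$, then $\psi^*$ is computable in time polynomial in $|\psi|$, $|\delta|$, $m$, $q$ and $r$.*

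**Proof.** Transitivity follows by concatenating paths, and the equivalence by induction on $\psi$. Each diamond makes at most $r^2$ copies of its argument, so each occurrence of a symbol in $\psi$ is translated at most $r^6$ times. ∎

By Lemmas 2.1 and 3.1, for every choice of $\delta$, $q$ and $r$,
$$\text{if }\theta\text{ is false, then }\neg f(\theta)^*\in\mathbf K.\tag{1}$$

Now fix a frame $\mathfrak F=\langle W,R\rangle$ generated by a world $o$. The *level* $\ell(x)$ is the length of a shortest path from $o$ to $x$. Thus $xRy$ implies $\ell(y)\le\ell(x)+1$. If $xRy$ and $\ell(y)=\ell(x)+1$, we call $y$ a *child* of $x$. A path is *descending* if each of its steps leads to a child. We write $x\preceq y$ if there is a descending path from $x$ to $y$, that is, a path of length $\ell(y)-\ell(x)$. We write $x\prec y$ if, in addition, $x\ne y$.

Let $Y$ be a set of worlds of level $t$. An *$(N,w)$-skeleton over $Y$* is a family of descending paths $\sigma_u$, for $u\in\{0,1\}^{\le N}$, each with at least $w$ worlds, such that

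- **(a)** if $|u|<N$, then $\sigma_{u0}$ and $\sigma_{u1}$ start at children of the last world of $\sigma_u$;
- **(b)** if $|v|=N$, then the last world $z_v$ of $\sigma_v$ belongs to $Y$;
- **(c)** if $x\in\sigma_u$, $|v|=N$ and $x\preceq z_v$, then $u\sqsubseteq v$.

For $x\in\sigma_u$, the set $\{v:x\preceq z_v\}$ therefore consists exactly of the extensions of $u$ of length $N$. It follows that the paths are pairwise disjoint and that, for $x\in\sigma_u$ and $y\in\sigma_{u'}$,
$$x\prec y\iff u\text{ is a proper prefix of }u',\text{ or }u=u'\text{ and }x\text{ precedes }y\text{ on }\sigma_u.\tag{2}$$

**Lemma 3.2.** *Let $\mathfrak F$ have branching at most $d$, let $Y$ be a set of worlds of level $t\ge1$, and put $\beta=2td^{w+1}$. If $|Y|\ge\beta^{N+1}$, then there is an $(N,w)$-skeleton over $Y$.*

**Proof.** We prove the following by induction on $N$: if $Z\subseteq Y$, $|Z|\ge\beta^{N+1}$ and $x\preceq z$ for all $z\in Z$, then there is an $(N,w)$-skeleton over $Z$ whose path $\sigma_\Lambda$ starts at $x$. The lemma is the case $x=o$, $Z=Y$.

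Put $Z(y)=\{z\in Z:y\preceq z\}$. If $\ell(y)<t$, then $Z(y)$ is the union of the sets $Z(y')$ over the at most $d$ children $y'$ of $y$. Form a descending path $x=y_0,\dots,y_k$ to level $t$ by always passing to a child $y'$ with $|Z(y')|$ largest. Then $|Z(y_i)|\ge|Z|/d^i>0$, so $Z(y_k)=\{y_k\}$. Since $|Z|>d^w$, we have $w<k\le t$. If $N=0$, this path is the required skeleton.

Let $N>0$, and put $M=|Z(y_w)|\ge|Z|/d^w\ge2$. From $i=w$ on, the sets $Z(y_i)$ shrink from size $M$ to size $1$ in at most $t$ steps. So, for some $i$ with $w\le i<k$,
$$|Z(y_i)\setminus Z(y_{i+1})|\ge\frac{M-1}{t}\ge\frac M{2t}.$$
Put $x_0=y_{i+1}$. Some other child $x_1$ of $y_i$ satisfies
$$|Z(x_1)\setminus Z(x_0)|\ge\frac{M}{2td}\ge\frac{|Z|}{\beta}\ge\beta^N .$$
Since $|Z(x_0)|\ge|Z(x_1)|$, also $|Z(x_0)\setminus Z(x_1)|\ge\beta^N$.

For $c=0,1$, apply the inductive hypothesis to $x_c$ and $Z(x_c)\setminus Z(x_{1-c})$, and use the resulting paths as the $\sigma_{cu}$. Let $\sigma_\Lambda$ be $y_0,\dots,y_i$. Conditions (a) and (b) are immediate. Condition (c) holds trivially for $u=\Lambda$, and within each half by induction. Finally, every $y\in\sigma_{cu}$ satisfies $x_c\preceq y$, while no end point $z$ of the other half satisfies $x_c\preceq z$. Hence $y\not\preceq z$, which completes the proof of (c). ∎

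Fix an $(n,m)$-labelling $A$ and an $(N,w)$-skeleton over a set of worlds of level $t$, where
$$w=(m+2)q+1 .$$
We single out two kinds of *windows*.

- For $|u|\le N$, the window $I_u$ consists of the first $q$ worlds of $\sigma_u$.
- For $|v|=N$ and $1\le j\le m$, the window $I_{v,j}$ consists of the worlds $x\in\sigma_v$ with $jq<t-\ell(x)\le(j+1)q$.

By the choice of $w$, all $x\in I_u$ satisfy $t-\ell(x)>(m+1)q$. So the windows are pairwise disjoint, each consists of $q$ consecutive worlds of a path, and all their worlds have level less than $t-q$.

Suppose that we are given an embedding $e:\{0,1\}^{\le n}\to\{0,1\}^{\le N}$ and one *chosen* world in each window. To a string $u$ of $\mathfrak T_A$, assign the chosen world of $I_{e(u)}$. To a pair $(v,j)$ of $\mathfrak T_A$, assign the chosen world of $I_{e(v),j}$. This assignment is injective, and we call its values *marked*.

Say that $\mathfrak M$ *realizes* $A$ if $\mathfrak T_A$ is isomorphic to a generated submodel of $\mathfrak M^*$. In that case, by Lemma 3.1, $\psi^*$ holds somewhere in $\mathfrak M$ whenever $\mathfrak T_A,\Lambda\models\psi$.

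**Lemma 3.3.** *Let $t\le r$, and let $\mathfrak M$ be a model on $\mathfrak F$ such that*

- **(i)** *a world of level at most $t-2$ satisfies $p$ if and only if it is marked;*
- **(ii)** *$z_{e(v)}$ satisfies $\delta$, for every $v\in\{0,1\}^n$;*
- **(iii)** *no world of level less than $t$ satisfies $\delta$.*

*Then $\mathfrak M$ realizes $A$.*

**Proof.** Let $x$ be marked. Then $x\preceq z_{e(v)}$ for some $v$, so $\rho(x)\le t-\ell(x)$ by (ii). A step raises the level by at most one, so (iii) gives $\rho(x)=t-\ell(x)$. In particular, $2\le\rho(x)\le r$, and the variables $b_j$ have the same values at $x$ as at the corresponding world of $\mathfrak T_A$.

Suppose that $x\rhd y$. Then
$$\ell(y)\le\ell(x)+\rho(x)-\rho(y)=t-\rho(y)\le t-2 .$$
Since $y$ satisfies $p$, it is marked, by (i). The path witnessing $x\rhd y$ then has length $\ell(y)-\ell(x)>0$, so $x\prec y$. Conversely, if $y$ is marked and $x\prec y$, then a descending path witnesses $x\rhd y$.

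Thus the marked worlds form a generated submodel of $\mathfrak M^*$ with accessibility relation $\prec$. By (2) and the order of the windows on the paths, it is isomorphic to $\mathfrak T_A$. ∎

It remains to find $\delta$ and a valuation satisfying (i)–(iii). The difficulty is that $\mathfrak F$ may have edges between different branches of the skeleton, as well as edges back to arbitrary earlier levels. For frames of branching at most $d$, put $J=2d+2$ and
$$\chi=\Diamond(\neg p\wedge\Diamond p),\qquad\delta_d=p\wedge\chi\wedge\Diamond^{\le J}(p\wedge\neg\chi).$$
If $\delta_d$ holds at $x$, then $B(x,J)$ contains a world other than $x$ that satisfies $p$. So $\delta_d$ will fail at the marked worlds if we keep them far enough apart. We do this by the standard method of random choice followed by deletion (see [2]).

**Lemma 3.4.** *Let $A$ be an $(n,m)$-labelling, and let $\mathfrak F$ have branching at most $d$. Put*
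$$\delta=\delta_d,\qquad N=2n,\qquad q=2d^{J+1}(N+m+2),\qquad w=(m+2)q+1 .$$
*Let $X$ be the set of worlds of some level $s\le r$. Suppose that either*

1. *$|X|\ge Jd^J(2rd^{w+1})^{N+1}$, or*
2. *$n=0$, $X\ne\varnothing$ and $s\ge w+J$.*

*Then some model on $\mathfrak F$ realizes $A$.*

**Proof.** Since $|X|\le d^s$, we have $s\ge w+J$ in both cases.

*The skeleton.* For each $x\in X$, there is $t\in\{s-J,\dots,s-2\}$ such that no successor of $x$ has level $t-1$ or $t+1$. Indeed, there are $2d+1$ candidates, and each successor excludes at most two. Fix a value of $t$ that works for all members of a set $X'\subseteq X$ with $|X'|\ge|X|/J$.

Let $Y$ be the set of worlds $z$ of level $t$ such that $z\preceq x$ for some $x\in X'$. For each $z\in Y$, fix one such $x$ and call it $z^+$. A world of level $t$ precedes at most $d^J$ worlds of level $s$, so $|Y|\ge|X|/(Jd^J)$.

In case 1, Lemma 3.2 gives an $(N,w)$-skeleton over $Y$. In case 2, any descending path from $o$ to $Y$ is such a skeleton, because $t\ge w$.

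*The marked worlds.* Choose one world from each window, uniformly and independently. The *windows of* a string $v\in\{0,1\}^N$ are the $I_u$ with $u\sqsubseteq v$ and the $I_{v,j}$. There are $N+1+m$ of them. Call $v$ *good* if

- for each $x$ chosen from a window of $v$, the ball $B(x,J)$ contains no other chosen world, and
- the ball $B(z_v^+,2)$ contains no chosen world.

Each of these balls has at most $d^{J+1}$ worlds. Any given world is chosen with probability at most $1/q$. The same bound holds conditionally on the choice of a different world, since the windows are disjoint. So the probability that $v$ is not good is at most
$$(N+1+m)\frac{d^{J+1}}q+\frac{d^{J+1}}q=\frac12 .$$
Hence some choice makes at least half of the strings good. Fix such a choice. By Lemma 2.2, there is an embedding $e$ such that $e(v)$ is good for all $v\in\{0,1\}^n$. This determines the marked worlds, and each of them lies in a window of a good string.

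*The valuation.* Make $p$ true exactly at the marked worlds, the worlds of level $t$, and the worlds of level at least $t+2$. Condition (i) of Lemma 3.3 holds by definition.

For (ii), let $z=z_{e(v)}$. A descending path from $z$ to $z^+$ has length between $2$ and $J$. Its first three worlds satisfy $p$, $\neg p$ and $p$, so $z\models p\wedge\chi$. Also $z^+\models p$, so it suffices to show that $z^+\not\models\chi$.

Let $y$ be a successor of $z^+$ refuting $p$. Its level is not $t\pm1$, because $z^+\in X'$, and is therefore at most $t-2$. The successors of $y$ have level less than $t$ and lie in $B(z^+,2)$. As $e(v)$ is good, they are unmarked, so they refute $p$. Thus $z^+\not\models\chi$.

For (iii), a world $x$ of level less than $t$ that satisfies $p$ is marked. Since $\ell(x)<t-q\le t-J$, all worlds of $B(x,J)$ have level less than $t$. By goodness, $x$ is the only marked one. So $x$ is the only world of $B(x,J)$ satisfying $p$, and $\delta_d$ fails at $x$.

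Lemma 3.3 now applies. ∎

**Theorem 3.5.** *Let $\mathfrak C$ be a class of frames of bounded branching and fast growth. Then every logic in $[\mathbf K,\operatorname{Log}\mathfrak C]$ has a PSPACE-hard single-variable fragment.*

**Proof.** Let $d$ bound the branching. Choose a positive integer $c$ such that $\gamma_{\mathfrak C}(h^c)\ge2^h$ for all sufficiently large $h$. Given $\theta$ with $2n$ variables, put $m=4n$ and take $\delta$, $N$, $q$ and $w$ as in Lemma 3.4. Let $h=Cn^3$ and $r=h^c$, where $C$ is a constant.

Since $w=O(n^2)$, we have
$$\log_2\big((r+1)Jd^J(2rd^{w+1})^{N+1}\big)\le C_1(n^3+n\log_2h),$$
where $C_1$ depends only on $c$ and $d$. We can therefore fix an integer $C$ so large that, for all $n\ge1$, the right-hand side is at most $h$ and $\gamma_{\mathfrak C}(r)\ge2^h$.

Put $g(\theta)=f(\theta)^*$. This formula contains only the variable $p$ and, by Lemma 3.1, is computable in polynomial time.

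Suppose that $\theta$ is true, and let $A$ be the labelling from Lemma 2.1. Take a world $o$ of a frame in $\mathfrak C$ with $|B(o,r)|\ge2^h$, and let $\mathfrak F$ be the subframe generated by $o$. Some level $s\le r$ contains at least $2^h/(r+1)$ worlds, so case 1 of Lemma 3.4 applies. Hence $g(\theta)$ is satisfiable in $\mathfrak F$, and therefore in $\mathfrak C$.

If $\theta$ is false, then $\neg g(\theta)\in\mathbf K$ by (1). So, for every $L\in[\mathbf K,\operatorname{Log}\mathfrak C]$, the formula $\theta$ is false if and only if $\neg g(\theta)\in L$. The theorem follows, since PSPACE is closed under complement. ∎

**Corollary 3.6.** *The single-variable fragment of $L$ is PSPACE-hard whenever $L$ is contained in one of the following:*

1. *$\mathbf{KTB}\oplus\mathit{alt}_4$, $\mathbf{KDB}\oplus\mathit{alt}_3$, $\mathbf T\oplus\mathit{alt}_3$ or $\mathbf{KD}\oplus\mathit{alt}_2$;*
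2. *the logic of the Cayley graph, for a finite symmetric generating set, of a group of exponential growth or of the first Grigorchuk group.*

**Proof.** For item 1, use the infinite binary tree with, respectively, the reflexive symmetric closure, the symmetric closure and the reflexive closure of its child relation, and that relation itself. In item 2, the first case is immediate, and balls in the Grigorchuk group have size $2^{\Omega(\sqrt r)}$ [6]. ∎

Since $\mathit{alt}_4\notin\mathbf{KTB}$, the first of these intervals properly contains that of [13].

We now give two extensions in which the branching need not be bounded. For symmetric frames, the formula $\Box^+p$, which marks the ends of the auxiliary chains in [13], can serve as $\delta$. It does not depend on $d$.

**Theorem 3.7.** *Let $\mathfrak C$ be a class of symmetric frames and $c$ a positive integer. Suppose that, for every sufficiently large $h$, there are $d\ge2$, possibly depending on $h$, and a frame in $\mathfrak C$ of branching at most $d$ that has a ball of radius $h^c$ with at least $d^h$ worlds. Then every logic in $[\mathbf K,\operatorname{Log}\mathfrak C]$ has a PSPACE-hard single-variable fragment.*

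**Proof.** Given $\theta$, take $\delta=\Box^+p$, $q=2$, $m=4n$, $N=n$ and $w=(m+2)q+1$. Let $h=Cn^3$ and $r=h^c$. Fix the constant $C$ so large that, for all $n\ge1$, the hypothesis applies to $h$ and
$$h\ge(w+1)(n+1)+(n+2)\log_2(2r).$$
Then $d^h\ge(r+1)(2rd^{w+1})^{n+1}$ for every $d\ge2$. As before, it suffices to realize any $(n,m)$-labelling in a generated subframe of a member of $\mathfrak C$.

Take the subframe generated by the centre of the given ball. Some level $t$, with $1\le t\le r$, has at least $(2rd^{w+1})^{n+1}$ worlds. Lemma 3.2 gives an $(n,w)$-skeleton over it. Let $e$ be the identity, and choose the first world of each window. Make $p$ true exactly at the marked worlds and at the worlds of level at least $t-1$.

Condition (i) of Lemma 3.3 is immediate. By symmetry, the successors of a world of level $t$ have level at least $t-1$, which gives (ii). For (iii), a world of level $t-1$ sees a world of level $t-2$, and a marked world sees the second world of its window. In both cases the world seen is unmarked and refutes $p$. All other worlds of level less than $t$ refute $p$ themselves. ∎

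For example, Theorem 3.7 applies to the class of hypercubes with loops. The cube of dimension $h^2$ has branching $h^2+1$ and radius $h^2$, and $2^{h^2}\ge(h^2+1)^h$ for $h\ge5$.

The second extension uses relativization to a variable, as in [13].

**Theorem 3.8.** *Every logic in $[\mathbf K,\ \mathbf{KTB}\oplus(\Box^2p\to\Box^3p)]$ has a PSPACE-hard single-variable fragment.*

**Proof.** Let $g$ be the map from the proof of Theorem 3.5 for the reflexive symmetric binary tree. Define a translation, commuting with the Boolean connectives, by
$$p'=\Diamond(\neg p\wedge\Box\Diamond p),\qquad(\Diamond\psi)'=\Diamond(p\wedge\psi').$$
Suppose that $p\wedge g(\theta)'$ is satisfied in some model. Restrict that model to the worlds satisfying $p$, and reinterpret $p$ as true where $p'$ was true. The result satisfies $g(\theta)$, so $\theta$ is true.

Conversely, if $\theta$ is true, then $g(\theta)$ is satisfied in a reflexive symmetric model $\langle W,R,V\rangle$. Add three reflexive worlds $x_1,x_2,x_3$. Link $x_1$ with every world, and $x_2$ with the worlds of $V(p)$, in both directions. Any two worlds are now joined by a path of length two, so the new frame validates $\mathbf{KTB}\oplus(\Box^2p\to\Box^3p)$.

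Make $p$ true exactly on $W$. Then $\Diamond p$ fails at $x_3$, so $\Box\Diamond p$ fails at $x_1$ and $x_3$. Hence $\neg p\wedge\Box\Diamond p$ can hold only at $x_2$, and it does hold there if $V(p)\ne\varnothing$. It follows that a world of $W$ satisfies $p'$ exactly when it lies in $V(p)$. By induction on $\psi$, a world of $W$ satisfies $\psi'$ in the new model exactly when it satisfies $\psi$ in the old one.

Thus, for every $L$ in the interval, $\theta$ is false if and only if $\neg(p\wedge g(\theta)')\in L$. ∎

Adding $\Box p\to\Box^2p$ to **KTB** instead gives **S5**, whose finite-variable fragments are decidable in polynomial time.

## 4 The borderline for logics of bounded branching

We first locate the line between polynomial time and coNP-hardness. The lower bound substitutes independent single-variable formulas into a classical formula, as in [5] and [10]. Lemma 3.4 supplies these formulas.

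**Theorem 4.1.** *Let $L$ be a logic of bounded branching. If $\gamma_L$ is bounded, then $L$ is tabular and each of its finite-variable fragments is decidable in polynomial time. Otherwise, every logic in $[\mathbf K,L]$ has a coNP-hard single-variable fragment.*

**Proof.** If $\gamma_L$ is bounded, then the rooted frames for $L$ have bounded size. By Kripke completeness, $L$ is the logic of finitely many finite frames, and hence of their disjoint union. With a fixed set of variables, only a fixed finite set of models has to be checked.

Suppose that $\gamma_L$ is unbounded and $\mathit{alt}_d\in L$. Given a classical formula $\varphi(a_1,\dots,a_m)$, take the parameters of Lemma 3.4 with $n=0$. Put $r=w+J$ and
$$\psi=\varphi(\Diamond b_1,\dots,\Diamond b_m)^*.$$
This is a substitution instance of $\varphi$, computable in polynomial time. If $\varphi$ is unsatisfiable, then $\neg\psi\in\mathbf K$.

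If $\varphi$ is satisfiable, let $A(\Lambda)$ be the set of indices of the variables true in a satisfying assignment. Then $\varphi(\Diamond b_1,\dots,\Diamond b_m)$ holds at the root of $\mathfrak T_A$. Some rooted frame for $L$ has a world of level $r$, since otherwise $\gamma_L$ would be bounded by $d^r$. By case 2 of Lemma 3.4, $\psi$ is satisfiable in that frame, so $\neg\psi\notin L$. ∎

A converse to Theorem 3.5 needs a complexity assumption, since $\mathrm{NP}=\mathrm{PSPACE}$ would make every consistent logic PSPACE-hard. We use the following unproved hypothesis.

> **(H)** There is $\eta>0$ such that, for all sufficiently large $k$, no nondeterministic circuit of size at most $2^{k^\eta}$ recognizes the true quantified Boolean formulas of length at most $k$.

**Theorem 4.2.** *Let $L$ be a logic of bounded branching. If $\gamma_L$ is bounded by a polynomial, then some logic in $[\mathbf K,L]$ is in coNP. If (H) holds, then the following are equivalent:*

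1. *$L$ has fast growth;*
2. *every logic in $[\mathbf K,L]$ has a PSPACE-hard single-variable fragment;*
3. *every logic in $[\mathbf K,L]$ is PSPACE-hard.*

*If (H) holds and $L$ is the logic of a class of frames defined by a universal first-order sentence, then these conditions are also equivalent to the PSPACE-hardness of $L$ itself.*

**Proof.** Let $G:\mathbb N\to\mathbb N$ be non-decreasing, with $\gamma_L\le G$. Let $\mathfrak C_G$ be the class of all frames satisfying $|B(x,r)|\le G(r)$ for all $x$ and $r$. This class is closed under subframes and contains every frame for $L$. By Kripke completeness, $\operatorname{Log}\mathfrak C_G\subseteq L$. We use two facts.

- Let $\mathfrak C\subseteq\mathfrak C_G$ be closed under subframes. A formula of length at most $r$ that is satisfiable in $\mathfrak C$ is satisfiable in a member of $\mathfrak C$ with at most $G(r)$ worlds. Indeed, its truth at $x$ is preserved on restricting the model to $B(x,r)$.
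- A frame with at most $G(r)$ worlds belongs to $\mathfrak C_G$ as soon as it obeys the bounds for the radii $0,\dots,r$. Given $G(0),\dots,G(r)$, this can be checked in time polynomial in $r+G(r)$.

If $G$ is a polynomial with natural coefficients, these facts put satisfiability in $\mathfrak C_G$ in NP. This proves the first assertion.

Condition 1 implies condition 2 by Theorem 3.5, and condition 2 clearly implies condition 3. Assume (H) and condition 3. Take $G=\gamma_L$ and $\mathfrak C=\mathfrak C_G$. A nondeterministic circuit with $G(0),\dots,G(r)$ built in can guess and check a model. So satisfiability in $\mathfrak C$ of formulas of length at most $r$ has nondeterministic circuits of size polynomial in $r+\gamma_L(r)$.

Since $\operatorname{Log}\mathfrak C$ is PSPACE-hard, the truth of quantified Boolean formulas reduces to satisfiability in $\mathfrak C$. Let the reduction take time at most $k^a$ on inputs of length at most $k$, for large $k$.

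If $L$ does not have fast growth, then $\gamma_L(r)<2^{r^{\eta/(2a)}}$ for arbitrarily large $r$. For such $r$, put $k=\lfloor r^{1/a}\rfloor$ and compose the reduction with the circuit for length $r$. The resulting nondeterministic circuit recognizes the true quantified Boolean formulas of length at most $k$ and has size $2^{O(k^{\eta/2})}$. This contradicts (H). So condition 3 implies condition 1.

For the last assertion, let $L=\operatorname{Log}\mathfrak C$, where $\mathfrak C$ is defined by a universal sentence. Then $\mathfrak C\subseteq\mathfrak C_{\gamma_L}$, the class $\mathfrak C$ is closed under subframes, and its finite members are recognizable in polynomial time. The same argument, applied to $\mathfrak C$, derives condition 1 from the PSPACE-hardness of $L$. That hardness is in turn a special case of condition 3. ∎

**Remark 4.3.** Lowering the index of $\mathit{alt}$ by one in any of the four logics in Corollary 3.6(1) gives a logic with $\gamma_L(r)\le2r+1$. By the first assertion of Theorem 4.2, those indices are optimal unless $\mathrm{NP}=\mathrm{PSPACE}$.

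## 5 Conclusion

For a logic $L$ of bounded branching, the growth function determines the lower bounds considered here. Bounded growth makes all finite-variable fragments of $L$ tractable. Unbounded growth makes the single-variable fragments coNP-hard throughout $[\mathbf K,L]$, and fast growth makes them PSPACE-hard. Under (H), fast growth is also necessary for the last conclusion, so whenever the whole interval is PSPACE-hard, one variable suffices.

We leave three questions open. Can symmetry be dropped from Theorem 3.7? Can conditions 2 and 3 of Theorem 4.2 be proved equivalent without (H)? Finally, what replaces growth as the criterion when the branching is unbounded? Theorem 3.8 shows that in this case frames of diameter two already give PSPACE-hardness with one variable.
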